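# A Cube-Root Law for Graph Embedding with Negative Sampling: Euclidean vs Hyperbolic

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph embeddings are commonly trained by negative sampling, and hyperbolic space is often preferred to Euclidean space because its volume grows exponentially. Existing theory gives examples on which hyperbolic space wins, but does not say how much it can win. In this paper, we answer this question for arbitrary graphs and noise, when negatives are drawn in proportion to degree. We prove that every $D$-dimensional hyperbolic embedding, of any radius, can be replaced by a $D$-dimensional Euclidean embedding that loses at most $\eta$ in recall and multiplies the false positive rate by $O_D(\eta^{-2})$. Hence the best Euclidean risk is at most a constant times the cube root of the best hyperbolic risk, whatever the size of the graph. Both exponents are optimal, already for trees. For the softmax loss, the real line with a heavy-tailed link attains twice the hyperbolic risk up to logarithmic terms, and no smaller factor works for all $D$. The cube-root law fails if negatives are drawn with a smaller power of the degree, and it fails for a product of two hyperbolic planes.

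## 1 Introduction

Graph embedding assigns a point to each vertex so that related vertices are close. It is usually trained by *negative sampling* [1], which contrasts each observed pair with pairs obtained by redrawing one endpoint. Following Suzuki et al. [2], we write *LGE* for linear graph embedding, here with the Euclidean distance, and *HGE* for hyperbolic graph embedding [3]. The case for HGE rests on exponential volume growth, which lets the hyperbolic plane hold any finite tree with distortion close to one [4].

Suzuki et al. [2] asked when HGE outperforms LGE under negative sampling and noise. They gave a sufficient data size for trees in two dimensions, which was later reduced [5]. Other work compares the dimensions needed to represent a graph exactly [6], and the sample complexities of Lipschitz prediction on trees [7]. These results do not limit HGE's advantage in risk on a general graph. Such a limit would also be of practical interest, since tuned Euclidean baselines are often competitive [8] and link prediction scores depend on the degree bias of the negatives [9].

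In this paper, we determine the worst-case advantage of HGE in fixed dimension. Volume growth suggests that HGE's risk could tend to zero on large graphs while LGE's stays bounded away from zero. We show that this is impossible for the skipgram sampler analyzed in [2]. To our knowledge, these are the first bounds of Euclidean risk by hyperbolic risk that hold for all graphs and radii.

No low-distortion map from hyperbolic to Euclidean space exists, so our map must depend on the data. We delete a small set of vertices, split the rest recursively into overlapping pieces, and move the pieces by random vectors. Several ingredients come from earlier work. Splitting around a smallest heavy cube follows Smith and Wormald [10]. Counting cliques in a separator follows de Berg et al. [11] and, in hyperbolic space, Kisfaludi-Bak [12]. Summing maps over scales goes back to Assouad [13]. The closest geometric result we know is that of Lee [14], who reweights a sphere-packed graph so that its path metric has polynomial growth. We need a map into $\mathbb R^D$ itself, for arbitrary vertex weights and arbitrarily overlapping balls, without logarithmic losses.

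Our contributions are as follows:

- We prove a cube-root law for threshold losses, with an optimal exponent and a finite-sample version.
- We prove a factor-two law for the softmax loss, with an optimal dimension-independent factor.
- We show that degree bias in the sampler, or a product of hyperbolic planes, breaks the cube-root law.

## 2 Preliminary

**Notation** The vertex set $\mathcal V$ has $n\ge2$ elements, and $|\cdot|$ is the Euclidean norm. The symbols $C,c$ denote positive constants that depend only on the dimension and may change between occurrences.

### 2.1 Graph Embedding

An *embedding* in a metric space $(\mathcal Z,\Delta)$ is a map $z:\mathcal V\to\mathcal Z$. We put no restriction on its radius. For $D\ge2$, we realize hyperbolic space $\mathbb L^D$ as the set of $p\in\mathbb R^D$ with *height* $h(p):=p_D>0$, where

$$\cosh\Delta(p,p')=1+\frac{|p-p'|^2}{2h(p)h(p')}.\tag{1}$$

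Other negative curvatures only rescale distances, so our results cover them too.

### 2.2 Data distribution

A positive pair $(i,j)$ is drawn from an arbitrary symmetric distribution $P^+$ on $\mathcal V\times\mathcal V$. We denote its marginal by $\mu$ and discard vertices with $\mu(i)=0$. When we specify a graph, $P^+$ is uniform on its oriented edges, so $\mu$ is proportional to degree.

**Assumption 1.** The $K\ge1$ negative pairs are $(i,j_1),\dots,(i,j_K)$, where $j_1,\dots,j_K$ have law $\mu$ and are independent of each other and of $(i,j)$.

This includes Example 1(b) of [2], with the choice $\pi(x)=x$ made there, at every noise level. As in that example, $j_k=i$ is allowed. We use Assumption 1 everywhere except in Proposition 4(a).

### 2.3 Loss function

For a threshold $\theta>0$, the false negative rate, false positive rate and *0-1 risk* are

$$\mathrm{FN}(z,\theta):=P^+[\Delta(z_i,z_j)>\theta],\qquad \mathrm{FP}(z,\theta):=(\mu\otimes\mu)[\Delta(z_i,z_j)\le\theta],$$

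$$\mathcal R(z,\theta):=\mathrm{FN}(z,\theta)+K\,\mathrm{FP}(z,\theta).$$

A *link* is a non-increasing function $\varphi:[0,\infty)\to(0,\infty)$. The *softmax risk* is

$$\mathcal S(z,\varphi):=\mathbb E\ln\Big(1+\sum_{k=1}^K\frac{\varphi(\Delta(z_i,z_{j_k}))}{\varphi(\Delta(z_i,z_j))}\Big).$$

We write $\mathcal R^*(\mathcal Z)$ and $\mathcal S^*(\mathcal Z)$ for the infima over all embeddings in $\mathcal Z$ and all thresholds or links. The first is attained, since $\mathcal R$ takes finitely many values.

## 3 Risk Comparison Bounds for Graph Embedding

### 3.1 Main Result: The Cube-Root Law

**Theorem 1.** *For every embedding $z$ in $\mathbb L^D$, every $\theta>0$ and every $\eta\in(0,1]$, there is an embedding $f$ in $\mathbb R^D$ such that*

$$\mathrm{FN}(f,1)\le \mathrm{FN}(z,\theta)+\eta,\qquad \mathrm{FP}(f,2)\le\frac{C}{\eta^2}\,\mathrm{FP}(z,\theta).\tag{2}$$

*In particular, whenever $\mathcal R^*(\mathbb L^D)\le1$,*

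$$\mathcal R^*(\mathbb R^D)\le C\,\mathcal R^*(\mathbb L^D)^{1/3}.\tag{3}$$

**Remark 1.** The constant does not depend on $n$, $K$, $P^+$, $\theta$ or the radius. The gap between the thresholds $1$ and $2$ gives $f$ a margin. After rescaling $f$, (3) therefore also holds for the ramp loss on squared distances used in Section 4 of [2].

**Remark 2.** Under Assumption 1, a group of mutually close vertices with mass $a$ contributes $a^2$ to the false positive rate. It touches at most a fraction $2a$ of the positive pairs. Thus such groups are cheap to delete when HGE is accurate. The proof shows that deleting few of them removes the obstruction to a Euclidean embedding.

Theorem 1 also identifies the graphs on which HGE succeeds. Define the *modularity* by

$$\mathrm{Mod}:=\max_{\mathcal P}\sum_{U\in\mathcal P}\big(P^+(U\times U)-\mu(U)^2\big),$$

where $\mathcal P$ ranges over the partitions of $\mathcal V$.

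**Corollary 1.** *If $K=1$, then $\mathcal R^*(\mathbb L^D)\le1-\mathrm{Mod}\le C\,\mathcal R^*(\mathbb L^D)^{1/(D+3)}$.*

In fixed dimension, HGE's risk thus tends to zero exactly when the modularity tends to one. High modularity was known for hyperbolic random graphs [15]. Corollary 1 needs no generative model.

### 3.2 The Softmax Loss

Heavy-tailed links are a familiar remedy for crowding in Euclidean space [16]. We use the fixed link

$$\varphi_0(r):=\frac{1}{\sqrt{1+r^2}\,\ln^2(e+r^2)}.$$

**Theorem 2.** *Let $z$ be an embedding in $\mathbb L^D$, let $\varphi$ be any link, and put $S:=\mathcal S(z,\varphi)$. There is an embedding $f$ in the real line such that*

$$\mathcal S(f,\varphi_0)\le 2S+C\ln(2+S)+\ln\Big(1+K\sum_i\mu(i)^2\Big).\tag{4}$$

**Remark 3.** The quantity $K\sum_i\mu(i)^2$ is the expected number of negatives equal to their anchor. If it is bounded, then bounded hyperbolic risk implies bounded risk on the line, uniformly in $n$ and $K$. For comparison, a constant embedding has risk $\ln(K+1)$.

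All proofs are in the supplementary materials.

## 4 Comparison between LGE and HGE

We first show that both laws are sharp, even if LGE may use any fixed dimension $d$.

**Proposition 1.** *For all integers $q,K\ge1$, there is a tree such that*

$$\mathcal R^*(\mathbb L^2)\le\frac{15}{q^3},\qquad \mathcal R^*(\mathbb R^d)\ge\frac{13^{-d}}{256\,q}\quad\text{for every }d\ge1.$$

Hence neither the exponent $1/3$ in (3) nor the exponent $2$ in (2) can be improved.

**Proposition 2.** *Fix integers $q\ge2$ and $d\ge1$. For each $K$ there is a graph with $K\sum_i\mu(i)^2\le1$ such that, as $K\to\infty$,*

$$\mathcal S^*(\mathbb L^{2q})\le\tfrac12\ln(2K+2),\qquad \mathcal S^*(\mathbb R^d)\ge\big(1-\tfrac1q-o(1)\big)\ln K.$$

Hence no factor below $2$ makes (4) true for all $D$.

Next, we consider training on $M$ independent samples.

**Proposition 3.** *Let $\mathcal Z=\mathbb R^D$ or $\mathbb L^D$, and let $(\hat z,\hat\theta)$ minimize the empirical 0-1 risk. For $\mathfrak d\in(0,1)$, with probability at least $1-\mathfrak d$,*

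$$\mathcal R(\hat z,\hat\theta)\le2\mathcal R^*(\mathcal Z)+e_M,\qquad e_M:=\frac{CK(n\ln n+\ln(1/\mathfrak d))}{M}.$$

*In particular, if $\mathcal R^*(\mathbb L^D)\le1$, then LGE's risk is at most $C\,\mathcal R^*(\mathbb L^D)^{1/3}+e_M$.*

The first inequality is a standard counting bound. The second says that trained LGE comes within the cube root of what HGE could achieve with unlimited data, up to $e_M$.

**Example 1.** Take the trees of Proposition 1 with $K=1$, for which $n=\Theta(q^4)$. Fix $d$ and $\mathfrak d$, and let $q$ be large. With $O(n^{5/4}\ln n)$ samples, HGE in $\mathbb L^2$ outperforms every embedding in $\mathbb R^d$.

Finally, we show that the sampler and the geometry both matter.

**Proposition 4.** *Let $K=1$.*

*(a) Fix $p\in[0,1)$ and draw the negative vertex with probability proportional to $\deg^p$. There are graphs with $\mathcal R^*(\mathbb L^2)\to0$ and $\mathcal R^*(\mathbb R^d)\ge9^{-d}/64$ for every $d$.*

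*(b) Under Assumption 1, for every integer $L\ge1$ there is a graph with $\mathcal R^*(\mathbb L^2\times\mathbb L^2)\le5\cdot2^{-L}/L$ and $\mathcal R^*(\mathbb R^d)\ge(4L+1)^{-d-2}$ for every $d$. Here the product has the $\ell_2$ metric.*

**Remark 4.** Part (a) includes uniform negatives and the exponent $3/4$ of [1]. By (b) and Theorem 1, a product embedding [17] can have exponentially smaller risk than HGE in any fixed dimension. The example is suggested by the coarse-geometric dichotomy of [18].

## 5 Conclusion

Under degree-matched negative sampling, hyperbolic space of fixed dimension can at best cube the Euclidean 0-1 risk, up to a constant. It can at best halve the softmax risk, up to logarithmic terms. Neither limit depends on the radius or on the number of vertices.

One limitation is that our constants grow rapidly with $D$, so the results concern low-dimensional embedding. They also concern optimal embeddings and empirical risk minimizers, and do not cover gradient training. Our lower bounds do not cover inner product embedding. The best dependence on $D$, and the necessity of the term $C\ln(2+S)$ in (4), remain open.

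# Supplementary Materials

## A Notation and Basic Facts

Given an embedding and a threshold $\theta$, two vertices are *close* if their distance is at most $\theta$. A *clique* is a set of pairwise close vertices. An edge is *long* if its ends are not close. We use three facts.

**(F1)** Disjoint cliques $U_l$ satisfy $\sum_l\mu(U_l)^2\le\mathrm{FP}$. By Cauchy–Schwarz, a union $X$ of $N$ cliques satisfies $\mu(X)^2\le N\cdot\mathrm{FP}$.

**(F2)** A ball of radius $a\theta$ in $\mathbb R^d$ is covered by at most $(4a+1)^d$ sets of diameter at most $\theta$. To see this, take a maximal $\theta/2$-separated subset and compare volumes.

**(F3)** For every finite tree with graph distance $d_T$, there are $\ell>0$ and an embedding in $\mathbb L^2$ with $\ell\, d_T\le\Delta\le1.1\,\ell\, d_T$ [4].

Put $\beta:=3^{-D}/2$.

**Lemma 1.** *Let $p_i\in\mathbb R^D$ for $i\in\mathcal V$, and let $\nu$ be a nonzero finite measure on $\mathcal V$. One of the following holds.*

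- *Atom case: $\nu\{i:p_i=o\}\ge\beta\nu(\mathcal V)$ for some point $o$.*
- *Cube case: for some $o$ and $\ell>0$, the function $\gamma(p):=\min\{1,\max\{0,2-\|p-o\|_\infty/\ell\}\}$ is such that $\{i:\gamma(p_i)>0\}$ and $\{i:\gamma(p_i)<1\}$ each have mass at most $(1-\beta)\nu(\mathcal V)$.*

*Proof.* Take a smallest closed axis-parallel cube of mass at least $\beta\nu(\mathcal V)$. Let $o$ be its center and $\ell$ its half-side. If $\ell=0$, we are in the atom case. Otherwise, $\gamma=1$ on this cube. The support of $\gamma$ is covered by $3^D$ cubes of half-side $2\ell/3$. By minimality, their total mass is at most $\nu(\mathcal V)/2$. $\square$

In the cube case, we always dilate about the origin so that $\ell=1$. This is an isometry of $\mathbb L^D$ and a similarity of $\mathbb R^D$. Then $\gamma$ is 1-Lipschitz for $|\cdot|$ and vanishes outside the closed cube $Q$ of side $4$ centered at $o$.

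## B Proof of Theorem 1

Fix $z$ and $\theta$, and put $\varepsilon:=\mathrm{FP}(z,\theta)>0$ and $t:=\tanh(\theta/2)$. The hyperbolic ball of radius $\theta/2$ about $z_i$ is a closed Euclidean ball $B_i$, whose center $c_i$ and radius $r_i$ satisfy $r_i=t\,h(c_i)$. Two vertices are close exactly when their balls meet.

Let $\Gamma$ be the graph of close pairs. A vertex set is *flat* if its radii are within a factor $2$ of each other. The next lemma supplies one splitting step. Its exponent $D-1$ is what allows the target dimension to be $D$.

**Lemma 2.** *For every nonzero finite measure $\nu$ on $\mathcal V$ and every $\delta\in(0,1]$, there are a union $X$ of at most $C\delta^{-(D-1)}$ cliques and a function $g:\mathcal V\to[0,1]$ such that:*

1. *The sets $\{g>0\}\setminus X$ and $\{g<1\}\setminus X$ each have mass at most $(1-\beta)\nu(\mathcal V)$.*
2. *If $i,j\notin X$ are close and $|g(i)-g(j)|>\delta$, then their connected component in $\Gamma-X$ is flat.*

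We prove Lemma 2 after the theorem.

*Proof of Theorem 1.* Let $s>0$ be a parameter. Put

$$\kappa:=\frac1{4D^2},\qquad\alpha:=\frac1D+\kappa,\qquad\lambda:=\frac1{4D}.$$

These numbers satisfy

$$\alpha D=1+\lambda,\qquad(\alpha+2\kappa)(D-1)\le1-\lambda.\tag{5}$$

**Step 1: recursive splitting.** We build a binary tree. Each node $v$ carries a measure $\nu_v$ on $\mathcal V$, with total mass $m_v$, and we put $T_v:=m_v/s$. The root carries $\mu$. A node is a leaf if $T_v\le1$.

If $T_v>1$, put

$$N_v:=\lceil2^{D+1}\beta^{-1}T_v^\kappa\rceil,\qquad\delta_v:=T_v^{-\alpha-\kappa}/N_v.$$

Apply Lemma 2 to $\nu_v$ and $\delta_v$ to obtain $X_v$ and $g$. Among the disjoint sets $\{l<N_vg<l+1\}$, for $l=0,\dots,N_v-1$, choose one with $\nu_v$-mass at most $m_v/N_v$. Call it $L_v$. With this $l$, define

$$g_{v0}:=\min\{1,\max\{0,N_vg-l\}\},\qquad g_{v1}:=1-g_{v0}.$$

Both functions take values in $\{0,1\}$ outside $L_v$. Also, $\{g_{v0}>0\}\subset\{g>0\}$ and $\{g_{v1}>0\}\subset\{g<1\}$. For $b\in\{0,1\}$, the child $vb$ carries

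$$\nu_{vb}(i):=\nu_v(i)\,\mathbf 1[i\notin X_v,\ g_{vb}(i)>0]\;2^{D\,\mathbf 1[i\in L_v]}.$$

The last factor charges vertices for lying in an overlap, and will be used in Step 4. Lemma 2(1) and the choice of $L_v$ give

$$m_{vb}\le(1-\beta/2)m_v,\qquad m_{v0}+m_{v1}\le(1+\beta T_v^{-\kappa})m_v.\tag{6}$$

The tree is therefore finite, and $T_v$ decreases geometrically along downward paths. Summing over the internal nodes $w$ of any downward path from $v$, we get

$$\sum_wT_w^{-\kappa}\le C,\qquad\sum_wT_w^{-\lambda}\le C,\qquad\sum_wT_w^\alpha\le CT_v^\alpha.\tag{7}$$

Divide each $m_v$ by $\prod_w(1+\beta T_w^{-\kappa})$, taken over the strict ancestors of $v$. By (6), the normalized masses of two children sum to at most that of their parent. By (7), the products are bounded. Hence

$$\sum_{v\in\mathcal A}m_v\le C\quad\text{for every antichain }\mathcal A.\tag{8}$$

**Step 2: the deleted set.** Let $X:=\bigcup_vX_v$ and $\omega:=(1-\beta/2)^{-1}$. By (5), $X_v$ is a union of at most $CT_v^{1-\lambda}$ cliques. For each integer $l\ge0$, the internal nodes with $\omega^l\le T_v<\omega^{l+1}$ form an antichain. By (8), they contribute at most $C\omega^{-l\lambda}/s$ cliques. Summing over $l$ and using (F1), we obtain

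$$\mu(X)\le\sqrt{C_1\varepsilon/s},\tag{9}$$

where $C_1$ depends only on $D$.

**Step 3: a random map.** For each non-root node $v$, draw $\xi_v$ independently and uniformly from the unit ball of $\mathbb R^D$. Define $F_v:=0$ at leaves. At internal nodes, define

$$F_v(i):=\sum_{b=0,1}g_{vb}(i)\big(T_v^\alpha\xi_{vb}+F_{vb}(i)\big).$$

Let $F$ be the map at the root. By (7), each vector in parentheses has norm at most $CT_v^\alpha$.

Suppose that $i,j$ are close and lie in a non-flat component of $\Gamma-X$. Their component in $\Gamma-X_v$ contains this one, so it is not flat either. Lemma 2(2) gives $|g_{vb}(i)-g_{vb}(j)|\le N_v\delta_v=T_v^{-\alpha-\kappa}$ for every internal $v$. Thus

$$|F_v(i)-F_v(j)|\le\max_b|F_{vb}(i)-F_{vb}(j)|+CT_v^{-\kappa}.$$

By (7), for a constant $\Lambda>0$ depending only on $D$, we have

$$|F(i)-F(j)|\le\Lambda\quad\text{for every choice of the }\xi_v.\tag{10}$$

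**Step 4: collisions.** Put $a_{\rm root}:=1$ and $a_{vb}:=a_vg_{vb}$. Then

$$F(i)=\sum_{v\text{ internal}}\ \sum_bT_v^\alpha\,a_{vb}(i)\,\xi_{vb}.$$

Let $U_v:=\{j\notin X:a_v(j)>0\}$. On this set $\nu_v\ge\mu$, so $\mu(U_v)\le sT_v$.

Fix $i\notin X$. Follow a path $v_0,\dots,v_H$ from the root to a leaf, always choosing a child with $g_{vb}(i)\ge1/2$. Let $k(i)$ be the number of $l<H$ with $i\in L_{v_l}$. Then $a_{v_l}(i)\ge2^{-k(i)}$ for all $l$, and $\nu_{v_H}(i)=2^{Dk(i)}\mu(i)$. Applying (8) to the leaves gives

$$\sum_{i\notin X}2^{Dk(i)}\mu(i)\le C.\tag{11}$$

Every $j\notin X$ lies in $U_{v_H}$ or in some $U_{v_l}\setminus U_{v_{l+1}}$. In the latter case, the coefficient of $\xi_{v_{l+1}}$ in $F(i)-F(j)$ is at least $2^{-k(i)}T_{v_l}^\alpha$. Conditioning on the other vectors and comparing volumes gives

$$\mathbb P\big[|F(i)-F(j)|\le2\Lambda\big]\le\big(2\Lambda\,2^{k(i)}T_{v_l}^{-\alpha}\big)^D.$$

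By (5) and (7),

$$\mathbb E\,\mu\{j\notin X:|F(i)-F(j)|\le2\Lambda\}\le s+C2^{Dk(i)}s\sum_{l<H}T_{v_l}^{-\lambda}\le C2^{Dk(i)}s.$$

Summing with (11), we can fix the vectors $\xi_v$ so that

$$(\mu\otimes\mu)\big[i,j\notin X,\ |F(i)-F(j)|\le2\Lambda\big]\le Cs.\tag{12}$$

**Step 5: assembly.** We define $f$ on three kinds of pieces.

- The union of all non-flat components of $\Gamma-X$ is one piece. On it, use $F/\Lambda$.
- Each flat component $U$ is a piece. On it, use $i\mapsto c_i/(2\max_{j\in U}r_j)$.
- Each vertex of $X$ is a piece, mapped to a point.

Translate the pieces so that they are more than $2$ apart.

On a flat component, the rescaled radii lie in $[1/4,1/2]$. Close pairs are therefore within distance $1$, and pairs within distance $1/2$ are close. Tile $\mathbb R^D$ by cubes of diameter $1/2$. The vertices of the component in one tile form a clique of $\Gamma$, and each tile is within distance $2$ of at most $C$ tiles. By $2ab\le a^2+b^2$ and (F1), all flat components together contribute at most $C\varepsilon$ to $\mathrm{FP}(f,2)$. The vertices of $X$ contribute at most $\sum_i\mu(i)^2\le\varepsilon$. With (12), this gives

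$$\mathrm{FP}(f,2)\le C(s+\varepsilon).$$

By (10) and the preceding paragraph, every close pair outside $X$ is mapped within distance $1$. Both marginals of $P^+$ equal $\mu$, so

$$\mathrm{FN}(f,1)\le\mathrm{FN}(z,\theta)+2\mu(X).$$

Taking $s=4C_1\varepsilon/\eta^2$ in (9) proves (2). For (3), take an optimal $(z,\theta)$ and $\eta=\mathcal R^*(\mathbb L^D)^{1/3}$. $\square$

*Proof of Lemma 2.* Apply Lemma 1 to the centers $c_i$. In the atom case, take the clique $X=\{i:c_i=o\}$ and $g\equiv1$.

In the cube case, put $g(i):=\gamma(c_i)$, so that property 1 holds. Call $i$ *steep* if $r_i>\delta/2$ and $B_i$ meets $Q$. Suppose that $i,j$ are close and $|g(i)-g(j)|>\delta$. Comparing both values with the value of $\gamma$ at a point of $B_i\cap B_j$ shows that $i$ or $j$ is steep. It therefore suffices to choose $X$ so that every steep vertex outside $X$ has a flat component.

We use the following count. For an axis-parallel box with sides $\ell_1,\dots,\ell_D$, the vertices whose balls meet the box and have radius at least $r$ are covered by

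$$C\prod_{k=1}^D(1+\ell_k/r)\quad\text{cliques}.\tag{13}$$

Indeed, each such ball contains a ball of radius $r$ that meets the box. It therefore contains a point of $(r/\sqrt D)\mathbb Z^D$ within distance $2r$ of the box. Balls containing the same point form a clique.

**Case $t\ge1/4$.** Let $X$ consist of all steep vertices. By (13), those with $r_i\ge1$ need $C$ cliques. Let $r=2^l\delta/2<1$, where $l\ge0$. Every ball with $r\le r_i<2r$ lies in $\{0\le h\le10r\}$. Applying (13) to the part of $Q$ in this slab gives $Cr^{-(D-1)}$ cliques. The sum over $l$ is at most $C\delta^{-(D-1)}$.

**Case $t<1/4$.** For $l\ge0$, put

$$h_l:=2^l\delta/(4t),\qquad Q_l:=Q\cap\{h_l\le h\le2h_l\}.$$

Let $X$ consist of the vertices whose balls meet the boundary of some $Q_l$.

A ball meeting $Q_l$ has $(1+t)h(c_i)\ge h_l$, so $r_i\ge2^l\delta/8$. The boundary of $Q_l$ is a union of $2D$ boxes, each with one side zero and the others at most $4$. By (13), it accounts for at most $C(1+(2^l\delta)^{-1})^{D-1}$ cliques. The indices with $2^l\delta\le8$ contribute $C\delta^{-(D-1)}$ in total. For the other indices, the slabs have thickness $h_l>8$, so at most two of them meet $Q$. These contribute $C$.

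Every point of a steep ball has height greater than $(1-t)\delta/(2t)>h_0$. Thus a steep ball meets some $Q_l$. Any ball outside $X$ that meets $Q_l$ lies in its interior. Hence all balls in the component of a steep vertex outside $X$ lie in one $Q_l$. Their radii are then within a factor $2$. $\square$

## C Proof of Corollary 1

For the first inequality, map the parts of an optimal partition to distant points.

For the second, put $R:=\mathcal R^*(\mathbb L^D)\le1$ and take $f$ from (2) for an optimal $(z,\theta)$. Partition $\mathbb R^D$ by a uniformly shifted grid of side $1/\eta$. A pair within distance $1$ is separated with probability at most $\sqrt D\,\eta$. Each cell splits into $C\eta^{-D}$ sets of diameter at most $1$. By Cauchy–Schwarz and (F1), the squared cell masses sum to at most $C\eta^{-D}\mathrm{FP}(f,1)$. Thus

$$1-\mathrm{Mod}\le R+C\eta+C\eta^{-D-2}R.$$

Take $\eta=R^{1/(D+3)}$. $\square$

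## D Proof of Theorem 2

For an embedding $z$, define the *rank*

$$\rho(i,j):=\mu\{j':\Delta(z_i,z_{j'})\le\Delta(z_i,z_j)\}.$$

Given $(i,j)$, let $N$ be the number of negatives no farther from $i$ than $j$ is. It is binomial with parameters $K$ and $\rho(i,j)$. The softmax loss is at least $\ln(1+N)$, and $\mathbb E(1+N)^{-1}\le((K+1)\rho(i,j))^{-1}$. Jensen's inequality gives, for every link,

$$\mathcal S(z,\varphi)\ge\mathbb E_{P^+}\ln\max\{1,K\rho(i,j)\}.\tag{14}$$

A *hierarchy* is the family of all sets that arise when we start from $\mathcal V$ and recursively split sets into two nonempty parts. Let $W(i,j)$ be the $\mu$-mass of the smallest member containing $i$ and $j$. Define

$$\bar\rho(i,j):=\begin{cases}\max\{\rho(i,j),\rho(j,i)\}&\text{in }\mathbb L^D,\\ \rho(i,j)&\text{in }\mathbb R^D.\end{cases}$$

The maximum in the hyperbolic case is the source of the factor $2$. The Euclidean case, where we allow $D=1$, is used in Section F.

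**Lemma 3.** *For every embedding in $\mathbb L^D$ or $\mathbb R^D$, there is a random hierarchy such that, for all $0<r\le w$,*

$$\mathbb E\,P^+[\bar\rho\le r,\ W>w]\le C(r/w)^{1/(D+1)}.$$

*Proof of Theorem 2.* Let $J=J(i,j)$ be the least nonnegative integer with $K\bar\rho\le2^J$. By (14) and the symmetry of $P^+$,

$$(\ln2)\,\mathbb EJ\le2S+\ln2.$$

For $u\ge0$ and each integer $l\ge0$, apply Lemma 3 with $r=2^l/K$ and $w=r(1+l)^{2(D+1)}e^u$. Summing over $l$ gives

$$\mathbb P\big[KW>2^J(1+J)^{2(D+1)}e^u\big]\le Ce^{-u/(D+1)}.$$

Put $Y:=\ln\max\{1,KW\}$. Integration over $u$ and Jensen's inequality give

$$\mathbb EY\le(\ln2)\,\mathbb EJ+2(D+1)\ln(1+\mathbb EJ)+C\le2S+C\ln(2+S).\tag{15}$$

Fix a hierarchy for which this bound holds for the expectation over $P^+$ alone.

Order the vertices so that every member of the hierarchy is consecutive. In this order, lay out adjacent intervals of lengths $K\mu(i)$, and let $f_i$ be the midpoints. Then $|f_i-f_j|\le KW(i,j)\le e^Y$. For $j'\ne i$, half of the interval of $j'$ is nearer to $f_i$ than $f_{j'}$ is. Therefore

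$$K\sum_{j'}\mu(j')\varphi_0(|f_i-f_{j'}|)\le K\mu(i)+4\int_0^\infty\varphi_0(r)\,dr\le K\mu(i)+C.$$

By Jensen's inequality and $\varphi_0\le1$, the expected loss given $(i,j)$ is at most

$$\ln(C+K\mu(i))-\ln\varphi_0(e^Y)\le\ln(1+K\mu(i))+Y+2\ln(1+Y)+C.$$

Taking expectations and using Jensen's inequality and (15) proves (4). $\square$

*Proof of Lemma 3.* Call a set $U$ *terminal* if $z$ is constant on it. Terminal sets are not split. For any other member $U$, apply Lemma 1 to the points $z_i$ and the restriction of $\mu$ to $U$. In the atom case, let $\gamma$ be the indicator of $\{o\}$. Split $U$ according to whether $\gamma(z_i)>\tau$, with a fresh uniform $\tau\in(0,1)$. Both parts are nonempty, and each non-terminal part has mass at most $(1-\beta)\mu(U)$.

We claim that, for every $\delta\in(0,1]$,

$$P^+\big[\bar\rho(i,j)\le r,\ |\gamma(z_i)-\gamma(z_j)|>\delta\big]\le C\delta^{-D}r.\tag{16}$$

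Call these pairs *critical*. We mark one endpoint of each critical pair, and divide the marked vertices into $C\delta^{-D}$ groups of mass at most $r$. This proves (16), because both marginals of $P^+$ equal $\mu$.

**Hyperbolic space.** In the atom case, mark the endpoint at $o$. Its rank counts all vertices at $o$, so one group suffices.

In the cube case, put

$$\psi(p):=\sqrt{1+|p-o|^2},\qquad\chi(p,p'):=\frac{|p-p'|}{\psi(p)\psi(p')},\qquad\tilde h:=h/\psi^2.$$

Formula (1) remains valid with $\chi$ and $\tilde h$ in place of Euclidean distance and height. A critical pair has an endpoint in $Q$ and satisfies $|z_i-z_j|>\delta$. Since $\psi$ is 1-Lipschitz and bounded on $Q$, we get $\chi(z_i,z_j)\ge c\delta$. Under stereographic projection, $\chi$ is the chordal distance on a $D$-sphere of diameter one. We can therefore partition $\mathbb R^D$ into $C\delta^{-D}$ cells of $\chi$-diameter at most this $c\delta$.

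Mark an endpoint with the larger $\tilde h$, and group the marked vertices by cell. In one cell, let $i$ be a marked vertex of least $\tilde h$, and let $j$ be a partner for which it was marked. Every marked $i'$ in the cell satisfies

$$\chi(z_i,z_{i'})\le\chi(z_i,z_j),\qquad\tilde h(z_{i'})\ge\tilde h(z_i)\ge\tilde h(z_j).$$

Thus $\Delta(z_i,z_{i'})\le\Delta(z_i,z_j)$, and the group has mass at most $\rho(i,j)\le r$.

**Euclidean space.** Translate so that $o=0$, and mark the first endpoint $i$. Put $a=2\sqrt D$ in the cube case and $a=0$ in the atom case. Then $\gamma$ vanishes outside the ball of radius $a$.

Partition the ball of radius $2a$ into $C\delta^{-D}$ cells of diameter at most $\delta$. In the atom case, this ball is one point. If a cell contains a marked $i$ with partner $j$, then $\rho(i,j)$ counts all vertices in the cell.

For the remaining marked vertices, we use Stone's cone argument [19]. Divide the directions from $o$ into $C$ classes of diameter at most $1/2$. In one class, let $i$ be a remaining marked vertex of largest norm. Its partner $j$ has $|z_j|\le a$. Every remaining marked $i'$ in the class satisfies

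$$|z_i-z_{i'}|\le|z_i|-\tfrac12|z_{i'}|\le|z_i|-a\le|z_i-z_j|.$$

This group also has mass at most $r$, which proves (16).

**Summation.** The split of $U$ separates a pair in $U\times U$ with probability $|\gamma(z_i)-\gamma(z_j)|$. Suppose that $\mu(U)>w$, and take $\delta=(r/\mu(U))^{1/(D+1)}$. By (16), the expected $P^+$-mass of separated pairs with $\bar\rho\le r$, given $U$, is at most

$$\delta\mu(U)+C\delta^{-D}r\le C\mu(U)\,(r/\mu(U))^{1/(D+1)}.\tag{17}$$

If the smallest member containing a pair is terminal, then $W\le\bar\rho$. Hence every pair with $\bar\rho\le r$ and $W>w$ is separated by the split of a member of mass greater than $w$. For each $l\ge0$, the non-terminal members with

$$(1-\beta)^{-l}<\mu(U)/w\le(1-\beta)^{-l-1}$$

are disjoint. Summing (17) gives $C\sum_{l\ge0}((1-\beta)^lr/w)^{1/(D+1)}$, which proves the lemma. $\square$

## E Proof of Proposition 1

Join $k:=Kq$ *roots* in a path. Give each root $q^2$ children, called *middle vertices*. Give each middle vertex one child, called a *hub*, and give each hub $q$ leaves. The number $m$ of edges satisfies $kq^3\le m\le4kq^3$.

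By (F3), there are an embedding in $\mathbb L^2$ and a threshold for which exactly the equal or adjacent pairs are close. Then $\mathrm{FN}=0$. We bound $\mathrm{FP}$ using the following table.

| Type | Number | Degree at most | Total degree of closed neighborhood at most |
|---|---|---|---|
| root | $k$ | $3q^2$ | $11q^2$ |
| middle | $kq^2$ | $2$ | $7q^2$ |
| hub | $kq^2$ | $2q$ | $5q$ |
| leaf | $kq^3$ | $1$ | $3q$ |

Thus $\mathrm{FP}\le60kq^4/(2m)^2\le15/(kq^2)$, and $\mathcal R\le15/q^3$.

Now take any embedding in $\mathbb R^d$ and any threshold. If $\mathrm{FN}>1/(8q)$, the lower bound holds. Otherwise, at most $kq^2/2$ edges are long. Each edge lies on at most $q$ of the paths from a leaf to its root. Hence at least $kq^3/2$ leaves lie within distance $3\theta$ of their roots. These leaves have mass at least $1/16$, and by (F2) they are covered by $13^dk$ cliques. By (F1),

$$K\cdot\mathrm{FP}\ge\frac{K}{256\cdot13^dk}=\frac{13^{-d}}{256\,q}.\qquad\square$$

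## F Proof of Proposition 2

Let $A$ be the disjoint union of sets $A_1,\dots,A_q$ of size $K$, and let $B:=A_1\times\dots\times A_q$. Join each $x\in B$ to its $q$ entries. Then $\mu(a)=1/(2qK)$ on $A$ and $\mu(x)=1/(2K^q)$ on $B$. In particular, $K\sum_i\mu(i)^2\le1$.

**Upper bound.** We use the classical neighborliness of the moment curve. Choose distinct reals $t_a$ and put $w_a:=(t_a,t_a^2,\dots,t_a^{2q})$. The polynomial $\prod_{a\in x}(t-t_a)^2$ vanishes at the entries of $x$ and is positive at the other $t_a$. It yields a unit vector $u_x$ and a number $b_x$ such that $\langle u_x,w_a\rangle>b_x$ for $a\in x$ and $\langle u_x,w_a\rangle<b_x$ otherwise. After a small perturbation, the $u_x$ are distinct.

Using the exponential map at a point of $\mathbb L^{2q}$, put

$$z_a:=\exp(\sigma w_a),\qquad z_x:=\exp((\theta+\sigma b_x)u_x).$$

The hyperbolic law of cosines gives, uniformly in $\theta\ge1$,

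$$\frac{\cosh\Delta(z_x,z_a)}{\cosh\theta}=1+\sigma\tanh\theta\,\big(b_x-\langle u_x,w_a\rangle\big)+O(\sigma^2).$$

Fix $\sigma>0$ so small that, for all $\theta\ge1$, the vertices $x$ and $a$ are close exactly when $a\in x$. Distinct vertices of $B$ have distance $2\theta-O(1)$. We fix $\theta$ so large that they are not close.

Take the link equal to $1$ on $[0,\theta]$ and to $\zeta\in(0,1)$ beyond it. The vertices close to an anchor in $B$ have mass at most $1/K$. By Jensen's inequality, its expected loss is at most $\ln(2+K\zeta)$. An anchor in $A$ has loss at most $\ln(1+K)$. Each side has mass $1/2$, so letting $\zeta\to0$ proves the upper bound.

**Lower bound.** Take any embedding in $\mathbb R^d$. For $K\ge3$, put $r:=1/\ln K$ and $w:=\sqrt r$. By Lemma 3, there is a hierarchy with $P^+[\rho\le r,\ W>w]=o(1)$, uniformly over embeddings.

Suppose that two entries $a\in A_l$ and $a'\in A_{l'}$ of $x$, with $l\ne l'$, satisfy $W(x,a)\le w$ and $W(x,a')\le w$. The members containing $x$ are nested. Hence $a'$ lies in the largest member of mass at most $w$ that contains $a$. For uniform $x$, the entry $a'$ is independent of $a$, and its law is at most $2q\mu$. This event therefore has probability at most $2qw$.

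A union bound over $l,l'$ shows that all but a fraction $2q^3w$ of the vertices in $B$ have at most one edge with $W\le w$. Thus $P^+[W\le w]\le1/q+2q^3w$, and so $P^+[\rho\le r]\le1/q+o(1)$. By (14), every link has risk at least $(1-1/q-o(1))\ln(K/\ln K)$. $\square$

## G Proof of Proposition 3

We use Warren's bound in the form given in [20]: $m$ polynomials of degree at most $k$ in $N\le m$ real variables have at most $(8ekm/N)^N$ sign patterns in $\{-,0,+\}^m$.

In either space, the close pairs are determined by $n^2$ polynomials of degree at most $3$ in $nD+1$ variables. For $\mathbb L^D$, this follows from (1), with $\cosh\theta$ as a variable. Repeating polynomials if necessary, we see that there are at most $\exp(Cn\ln n)$ classifiers.

The loss of one sample lies in $[0,K+1]$, so its variance is at most $(K+1)\mathcal R$. By Bernstein's inequality and a union bound, with probability at least $1-\mathfrak d$ every classifier satisfies

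$$|\hat{\mathcal R}-\mathcal R|\le(\mathcal R+e_M)/3,$$

where $\hat{\mathcal R}$ is the empirical risk. Comparing the empirical and expected risk minimizers gives the first claim. The second follows from (3). $\square$

## H Proof of Proposition 4

**(a)** Take a complete bipartite graph with sides $A,B$ of size $N$, and attach $N$ leaves to each vertex of $B$. There are $2N^2$ edges. Let $\mu'$ be proportional to $\deg^p$. Every leaf $i$ has $\mu'(i)\ge\mu(i)=1/(4N^2)$, and $\mu'(A\cup B)\le3N^{p-1}$.

Identifying all vertices of $A$ gives a tree, which we embed by (F3). Then $\mathrm{FN}=0$. The false positive rate under $\mu\otimes\mu'$ is at most $3N^{p-1}+(2N+1)/(4N^2)$, which tends to zero.

In $\mathbb R^d$, we may assume $\mathrm{FN}\le1/4$. Choose a vertex of $A$ and a leaf independently and uniformly. The two-edge path between them has $2\,\mathrm{FN}\le1/2$ long edges in expectation. Hence some vertex of $A$ has at least half of the leaves within distance $2\theta$. These leaves have $\mu$-mass at least $1/8$. Since $\mu'\ge\mu$ on them, (F1) and (F2) give a false positive rate of at least $9^{-d}/64$.

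**(b)** We use the butterfly graph. Its vertices are the pairs $(u,v)$ of binary strings of total length $L$. Its edges join $(u,vb)$ to $(ua,v)$, for bits $a,b$. There are $L$ layers of $2^{L+1}$ edges. All degrees are at most $4$, so $\mu(i)\le2^{-L}/L$.

Embed each coordinate by applying (F3) to the binary tree of depth $L$. Adjacent vertices have distance at most $1.1\sqrt2\,\ell<2\ell$. Distinct non-adjacent vertices have tree distance at least $2$ in some coordinate, and hence distance at least $2\ell$. A threshold between these values gives $\mathrm{FN}=0$ and $\mathrm{FP}\le5\cdot2^{-L}/L$.

In $\mathbb R^d$, we may assume $\mathrm{FN}\le1/(2L)$. Choose $u,v\in\{0,1\}^L$ independently and uniformly. The length-$L$ path from $(\emptyset,v)$ to $(u,\emptyset)$ uses a uniform edge in each layer. It therefore has $L\cdot\mathrm{FN}\le1/2$ long edges in expectation. For some $v$, at least half of the vertices $(u,\emptyset)$ lie within distance $L\theta$ of $(\emptyset,v)$. These vertices have mass at least $1/(4L)$. By (F1) and (F2),

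$$\mathrm{FP}\ge(4L)^{-2}(4L+1)^{-d}\ge(4L+1)^{-d-2}.\qquad\square$$
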